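\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calR}{\mathcal{R}}

\newtheorem{thm}{Theorem}

\newcounter{claimcounter}
\newcommand{\claim}[2]{%
    \par\medskip
    \refstepcounter{claimcounter}\label{#1}%
    \noindent
    \textit{Claim \theclaimcounter: #2}
    \par\medskip
}

\title{A sharp threshold for the additivity of extension complexities of Cartesian products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
    Suppose that a suitable random vertex of a polytope $P$ lies on each facet with probability at least $\alpha$,
    and that the same holds for a polytope $Q$ with probability at least $\beta$.
    We prove that the linear extension complexity of $P \times Q$ is the sum of those of $P$ and $Q$ if
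    $\alpha + \beta \ge 1$, and construct counterexamples whenever $\alpha + \beta < 1$.
    In the latter case it is at least a $1/(2-\alpha-\beta)$ fraction of the sum, and this fraction is best possible
    if $\max\{\alpha,\beta\} \ge 1/2$.
\end{abstract}

\section{Introduction}
The \emph{linear extension complexity} $\xc(P)$ of a polytope $P$ is the least number $r$ such that $P$ is an affine
image of a polytope with $r$ facets.
All polytopes in this note have positive dimension.
Extending the factors separately shows $\xc(P \times Q) \le \xc(P) + \xc(Q)$, and Grande, Padrol and
Sanyal~\cite{GPS} conjectured that
\begin{equation}
    \label{eqSum}
    \xc(P \times Q) = \xc(P) + \xc(Q).
\end{equation}
Tiwary, Weltge and Zenklusen~\cite{TWZ} proved~\eqref{eqSum} when one factor is a pyramid.
The conjecture was recently disproved by Shitov~\cite{S26} and, independently, by Liu~\cite{L}.
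Liu also found pairs of unbounded complexity with $\xc(P \times Q) \le (1-\eta)(\xc(P) + \xc(Q))$ for some absolute
constant $\eta > 0$.

The argument of~\cite{TWZ} rests on the fact that the apex of a pyramid lies on all facets but one.
We determine how many incidences between vertices and facets are really needed.
Let $h(P)$ be the largest number such that, for some probability distribution on the vertices of $P$, each facet
contains the random vertex with probability at least $h(P)$.
Note that $0 < h(P) < 1$.
\begin{thm}
    \label{thmLower}
    Let $P,Q$ be polytopes.
    If $h(P) + h(Q) \ge 1$, then~\eqref{eqSum} holds.
    More generally, if $0 \le \alpha \le h(P)$, $0 \le \beta \le h(Q)$ and $\alpha + \beta \le 1$, then
    \begin{equation}
        \label{eqBounds}
        \xc(P \times Q) \ge \xc(P) + \frac{\beta}{1-\alpha} \xc(Q)
        \quad \text{and} \quad
        \xc(P \times Q) \ge \frac{\xc(P) + \xc(Q)}{2 - \alpha - \beta}.
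    \end{equation}
\end{thm}
Call a polytope a \emph{spindle} if it has two vertices such that every facet contains at least one of them
(Santos~\cite{Sa} uses the term with ``exactly one'').
Examples are pyramids, order polytopes, centrally symmetric $2$-level polytopes, and polars of $0/1$-polytopes.
Spindles satisfy $h \ge 1/2$, and we have $h(P \times Q) = \min\{h(P),h(Q)\}$.
Hence extension complexity is additive on products of any number of spindles.
A variant of the proof, in which one facet is disregarded, also recovers the theorem of~\cite{TWZ}.

Theorem~\ref{thmLower} follows from a short averaging argument.
Our main result is that its threshold is exact, and that its bounds are asymptotically attained as soon as one of the
two probabilities is at least $1/2$.
\begin{thm}
    \label{thmSharp}
    Let $\alpha \ge 1/2$ and $\beta \ge 0$ with $\alpha + \beta < 1$, and let $\delta > 0$.
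    Then there are rational polytopes $P,Q$ with $h(P) \ge \alpha$ and $h(Q) \ge \beta$ such that $P$ is a spindle,
    \[
        \xc(P) \ge (1 - \beta - \delta) \xc(P \times Q),
        \quad \text{and} \quad
        \xc(Q) \ge (1 - \alpha - \delta) \xc(P \times Q).
    \]
\end{thm}
Thus, for $\alpha,\beta \ge 0$, equation~\eqref{eqSum} holds for all pairs with $h(P) \ge \alpha$ and
$h(Q) \ge \beta$ if and only if $\alpha + \beta \ge 1$.
(If both numbers are smaller than $1/2$, raise $\alpha$ to $1/2$ to get a counterexample.)
Moreover, neither constant in~\eqref{eqBounds} can be improved if $\max\{\alpha,\beta\} \ge 1/2$.
We do not determine the optimal constants for $\alpha,\beta < 1/2$.

The case $\alpha = 1/2$, $\beta = 0$ shows what becomes of the theorem of~\cite{TWZ} when pyramids are replaced by
spindles: for every spindle $P$ and every polytope $Q$ we have
\[
    \xc(P \times Q) \ge \tfrac{2}{3} \bigl( \xc(P) + \xc(Q) \bigr),
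\]
and $2/3$ is best possible.
In particular, the constant $\eta$ above can be taken to be any number below $1/3$.

Several ideas in the proofs have earlier sources.
Discarding rank-one matrices by fixing a vertex of one factor is taken from~\cite{TWZ}, and Liu~\cite{L} averages
over such restrictions to bound the complexities of his examples.
The counterexamples in~\cite{L,S26} share inequalities by giving every point several possible lifts.
We create such redundancy with an erasure code, in the spirit of Uhlig's mass production of Boolean
functions~\cite{U}.
Our building block imitates the small extensions of low-dimensional polytopes in~\cite{KSZ,S14}, and its complexity
is bounded from below by the parameter count of~\cite{FRT,P}.

Section~\ref{secPrel} collects the tools that we need.
The two theorems are proved in Sections~\ref{secLower} and~\ref{secSharp}.

\section{Preliminaries}
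\label{secPrel}
We write $[n] = \{1,\dotsc,n\}$ and $\one$ for an all-ones vector.
In the definitions of $h(P)$ and of a spindle one may use arbitrary points of $P$ instead of vertices, since a point
can be replaced by a vertex of the smallest face containing it.

Let $P$ be described by linear equations and inequalities, some of which may be redundant.
The associated \emph{slack matrix} $S$ has a row for each inequality and a column for each vertex, and it records the
slack of the inequality at the vertex.
By Yannakakis' theorem~\cite{Y}, $\xc(P)$ is the least number of nonnegative rank-one matrices that sum to $S$.
We say that a summand \emph{uses} a row if it has a positive entry in that row.
Nonnegativity and rank one give the following rule:
\begin{equation}
    \label{eqZero}
    \text{if a summand uses row $i$ and $S_{i,j} = 0$, then its $j$-th column is zero.}
\end{equation}
If $S$ and $T$ are slack matrices of $P$ and $Q$, then $P \times Q$ has a slack matrix whose column at the vertex
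$(x,y)$ is column $x$ of $S$ stacked on column $y$ of $T$.

Let $z \ge 2$ be even and $t > z$.
The cyclic $z$-polytope with $t$ vertices is simplicial, any $z/2$ of its vertices lie on a common facet, and so do
any $z$ cyclically consecutive ones; see~\cite[Chap.~0]{Z}.
Take a rational polar of it and map each point to its vector of $t$ slacks.
The image $\Lambda$ is the intersection of $\R^t_{\ge 0}$ with an affine subspace, and each of its points has at most
$z$ zero coordinates.
By compactness, after scaling $\Lambda$ by a large integer we have:
\begin{enumerate}
    \item[(a)] Every point of $\Lambda$ has at most $z$ coordinates smaller than $2$.
    \item[(b)] If $O \subseteq [t]$ has at most $z/2$ elements, or is one of the cyclic intervals
    $I_i := \{i,\dotsc,i+z-1\}$ (modulo $t$), then some vertex of $\Lambda$ vanishes on $O$.
\end{enumerate}

\section{Proof of Theorem~\ref{thmLower}}
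\label{secLower}
Let $S$ and $T$ be slack matrices of $P$ and $Q$ with one row per facet, and write the corresponding slack matrix of
$P \times Q$ as a sum of $r = \xc(P \times Q)$ nonnegative rank-one matrices.
Let $r_P$, $r_Q$ and $r_{PQ}$ count the summands that use rows of $P$ only, of $Q$ only, and of both, respectively.

\claim{clAverage}{We have $\xc(P) \le r_P + (1-\beta) r_{PQ}$ and $\xc(Q) \le r_Q + (1-\alpha) r_{PQ}$.}

Let $y$ be a random vertex of $Q$ that lies on each facet with probability at least $\beta$.
The rows of $P$ and the columns $(\cdot,y)$ form a copy of $S$, so at least $\xc(P)$ summands are nonzero on this
submatrix.
By~\eqref{eqZero}, a summand that uses the row of a facet $F$ of $Q$ vanishes on the submatrix whenever $y \in F$.
Taking expectations gives the first inequality, and the second is symmetric.

\medskip
Since $\beta/(1-\alpha) \le 1$, Claim~\ref{clAverage} yields
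\begin{align*}
    \xc(P) + \tfrac{\beta}{1-\alpha} \xc(Q) & \le r_P + r_Q + r_{PQ} = r, \\
    \xc(P) + \xc(Q) & \le r + (1 - \alpha - \beta) r_{PQ} \le (2 - \alpha - \beta) r.
\end{align*}
If $h(P) + h(Q) \ge 1$, we can choose $\alpha + \beta = 1$ and obtain~\eqref{eqSum}. \qed

\medskip
Here is the variant mentioned in the introduction.
Suppose that a random vertex of $Q$ lies on each facet, \emph{except for one facet $F_0$}, with probability at least
$\beta$, where $h(P) + \beta > 1$.
For a pyramid $Q$ this holds with $\beta = 1$ and any $P$.
To see that~\eqref{eqSum} follows, put $\alpha = h(P)$ and define $r_P,r_Q,r_{PQ}$ ignoring the row of $F_0$, so that
their sum is at most $r$.
Claim~\ref{clAverage} remains true with $\xc(Q) - 1$ in place of $\xc(Q)$.
If $r < \xc(P) + \xc(Q)$, this forces $r_{PQ} = 0$, $r_P = \xc(P)$, $r_Q = \xc(Q) - 1$ and $r = r_P + r_Q$.
No summand counted by $r_P$ uses the row of $F_0$, since otherwise fixing $y \in F_0$ would leave too few summands for
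$S$.
Hence the other $\xc(Q) - 1$ summands decompose $T$, a contradiction.

\section{Proof of Theorem~\ref{thmSharp}}
\label{secSharp}
Both factors are taken from one family, whose members contain many copies of a basic polytope as faces.
We first show that these copies can hardly share inequalities within one factor.
We then construct an extension of the product in which nearly every inequality serves both factors.

Let $N \ge 3$ and $g \ge N^2$ be integers, let $0 < \varepsilon \le 1/(8g)$ be rational, and put
\[
    \Pi := [N-1] \times [N], \qquad a := (2N-4)g.
\]
Given matrices $E_{jk} \in [-1,1]^{g \times g}$ for $(j,k) \in \Pi$, let $A$ be the polytope of all
$(\mu,v) \in \R^\Pi_{\ge 0} \times \R^g_{\ge 0}$ with
\[
    \sum_{(j,k) \in \Pi} \mu_{jk} = 1, \qquad
    \langle \one, v \rangle \le 2g, \qquad
    v + \varepsilon E_{jk} v + (2 - 3\mu_{jk}) \one \ge 0 \quad \text{for } (j,k) \in \Pi.
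\]

\claim{clCore}{There are rational matrices $E_{jk}$ for which $\xc(A) \ge a$.}

Assume first that the entries of all $E_{jk}$ are algebraically independent over $\mathbb{Q}$.
Let $n = g + |\Pi|$ and $m = \sum \mu_{jk}$.
The cone $C \subseteq \R^n$ generated by $A$ is described by $\mu \ge 0$, $v \ge 0$,
$\langle \one,v \rangle \le 2gm$, and
\begin{equation}
    \label{eqCone}
    v + \varepsilon E_{jk} v + (2m - 3\mu_{jk}) \one \ge 0 \quad \text{for } (j,k) \in \Pi.
\end{equation}
It is full-dimensional, since all inequalities are strict for $\mu = \one/|\Pi|$ and $v = \one$.
Every row of~\eqref{eqCone} defines a facet.
Indeed, let $\mu$ be the unit vector of $(j,k)$, and let $v$ be $0$ in coordinate $p$ and $2$ elsewhere.
This point violates row $p$ of block $(j,k)$ and no other inequality.

Let $r = \xc(A)$.
Homogenizing a smallest extension and passing to slack variables, we get $C = \pi(U \cap \R^r_{\ge 0})$ for a linear
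subspace $U \subseteq \R^r$ and a linear map $\pi \colon U \to \R^n$.
If $D = \dim U$, then $U$ is the graph of a linear map on $D$ of the coordinates.
So $U$ and $\pi$ are specified by $D(r-D) + Dn \le (r+n)^2/4$ real numbers.
By Fourier--Motzkin elimination, $C$ has a description over the field generated by these numbers, and this
description contains a positive multiple of each row of~\eqref{eqCone}.
Since $\mu_{jk}$ has coefficient $-1$ in block $(j,k)$, the field contains all entries of all $E_{jk}$.
Comparing transcendence degrees gives $N(N-1)g^2 \le (r+n)^2/4$, and hence
\[
    r \ge 2(N-1)g - g - N^2 \ge a.
\]
Finally, the tuples $(E_{jk})$ with $\xc(A) < a$ form a semialgebraic set by the Tarski--Seidenberg theorem.
We have just seen that this set has empty interior.
It is therefore nowhere dense and misses a rational tuple, which proves the claim.

\medskip
Now let $z,t$ and $\Lambda$ be as in Section~\ref{secPrel}.
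Consider variables $\lambda \in \Lambda$, $\nu \in \R^t_{\ge 0}$, and $\mu_i \in \R^\Pi_{\ge 0}$,
$v_i \in \R^g_{\ge 0}$ for $i \in [t]$, and abbreviate
\[
    m_i := \sum_{(j,k) \in \Pi} \mu_{ijk}, \qquad d_{ijk} := \lambda_i + 2m_i - 3\mu_{ijk}.
\]
Let $P = P(t,z,g)$ be the polytope of all such $(\lambda,\nu,\mu,v)$ that satisfy $\sum_i (\nu_i + m_i) = 1$ and
\begin{alignat}{2}
    \langle \one, v_i \rangle & \le 2g m_i \qquad & & \text{for } i \in [t], \label{eqNorm} \\
    v_i + \varepsilon E_{jk} v_i + d_{ijk} \one & \ge 0 & & \text{for } i \in [t], \ (j,k) \in \Pi. \label{eqCut}
\end{alignat}
The inequalities of \emph{class $i$} are the nonnegativity constraints on $\lambda_i,\mu_i,v_i$ together
with~\eqref{eqNorm} and~\eqref{eqCut} for this $i$.
All of them are tight at points of $P$ with $\lambda_i = m_i = 0$.

\claim{clHit}{We have $h(P) \ge z/t$. If $z > t/2$, then $P$ is a spindle.}

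For $i \in [t]$ let $x^i \in P$ be a point where $\lambda$ vanishes on $I_i$, $\nu$ is the $i$-th unit vector, and
$\mu = 0$, $v = 0$.
Each class is tight at $z$ or more of these $t$ points, and each inequality $\nu_i \ge 0$ is tight at $t - 1 \ge z$ of
them.
If $z > t/2$, then every inequality is tight at $x^1$ or at $x^{z+1}$.

\claim{clFactor}{Suppose that $\xc(A) \ge a$. If $z > t/2$, then $\xc(P) \ge ta$. If $16ta \le z(z-4)$, then
$\xc(P) \ge (1 - 4a/z)\,ta$.}

Let $\calR$ be a smallest family of nonnegative rank-one matrices summing to the slack matrix of $P$, and let
$\calR_i$ consist of those that use a row of class $i$.
Take a set $O$ as in~(b), a vertex $\lambda^*$ of $\Lambda$ vanishing on $O$, and $i \in O$.
The equations $\lambda = \lambda^*$ and $m_i = 1$ define a face of $P$ that is a copy of $A$.
On the vertices of this face, the rows of class $i$ form a slack matrix of $A$, whereas the rows of the other classes
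in $O$ are zero.
By~\eqref{eqZero},
\begin{equation}
    \label{eqPrivate}
    \Bigl| \calR_i \setminus \bigcup_{\ell \in O \setminus \{i\}} \calR_\ell \Bigr| \ge a.
\end{equation}
If $z > t/2$, then any two indices $i \ne \ell$ satisfy $\ell \in I_i$ or $i \in I_\ell$.
So the $t$ sets obtained in~\eqref{eqPrivate} for $O = I_i$ are pairwise disjoint, and $|\calR| \ge ta$.

For the second statement we argue as for cover-free families~\cite{EFF}.
We may assume $|\calR| < ta$.
Start with $J = \emptyset$, and as long as some $\calR_i$ has more than $z/4$ members outside
$\bigcup_{\ell \in J} \calR_\ell$, add $i$ to $J$.
At the end, $|J| \le 4ta/z$.
Let $i \notin J$.
For each of the at most $z/4$ members of $\calR_i \setminus \bigcup_{\ell \in J} \calR_\ell$, pick an index
$\ell \ne i$ such that it lies in $\calR_\ell$, if there is one.
Let $O$ consist of the picked indices, the elements of $J$, and $i$.
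Then $|O| \le z/4 + 4ta/z + 1 \le z/2$, and~\eqref{eqPrivate} shows that at least $a$ members of $\calR_i$ belong to
no other $\calR_\ell$.
Hence $|\calR| \ge (t - |J|)a$, and the claim follows.

\medskip
We turn to the product.
Let $P = P(t,z,g)$ and $Q = P(t',z',g')$ be built with the same $N$ and $\varepsilon$, where
\begin{equation}
    \label{eqDims}
    g = N^2(t' - z'), \qquad g' = N^2(t - z).
\end{equation}
Objects belonging to $Q$ carry primes.
A \emph{constant} is a positive number that depends only on $N,t,z,t',z'$; in particular, it depends neither on
$\varepsilon$ nor on the matrices $E_{jk},E'_{jk}$.
We construct an extension of $P \times Q$ in three steps.
Everything that is stated for $P$ is done for $Q$ as well.

First, for each class $i$ we introduce vectors $w_i$, $s_{i1},\dotsc,s_{iN}$ and $u_{i1},\dotsc,u_{iN}$ in $\R^g$,
subject to
\begin{equation}
    \label{eqSignals}
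    u_{ij} = w_i - \sum_{k=1}^N E_{jk} s_{ik} \quad \text{for } j < N,
    \qquad
    u_{iN} = v_i - \sum_{k=1}^N s_{ik}.
\end{equation}
We call the $s_{ik}$ and $u_{ij}$ \emph{signals}.
For $(j,k) \in \Pi$, these equations imply
\begin{equation}
    \label{eqError}
    w_i - E_{jk} v_i = u_{ij} - E_{jk} u_{iN} + \sum_{\ell \ne k} (E_{j\ell} - E_{jk}) s_{i\ell}.
\end{equation}
The signals $u_{ij}$, $u_{iN}$ and $s_{i\ell}$ with $\ell \ne k$ are the \emph{errors of $(i,j,k)$}.

Second, we store the signals of both factors in common variables.
For every pair consisting of an $s$-signal of one factor and a $u$-signal of the other, we introduce a \emph{cell}.
This is a vector $(f_1 - f_0,\dotsc,f_N - f_0) \in \R^N$ with its own variables $f_0,\dotsc,f_N \ge 0$, whose sum is
the \emph{mass} of the cell.
There are $2tt'N^2$ cells, and each of them belongs to one class $i$ of $P$ and one class $i'$ of $Q$.
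The $t'N$ cells of a signal $\sigma$ of $P$ form a vector $\overline{\sigma} \in \R^{t'N^2}$.
Fix a $g \times t'N^2$ matrix $G$ in which any $g$ columns are linearly independent, for instance a Vandermonde
matrix, and require
\begin{equation}
    \label{eqCode}
    s_{ik} = \gamma \, G \, \overline{s_{ik}}, \qquad u_{ij} = G \, \overline{u_{ij}}.
\end{equation}
For $Q$ we use a $g' \times tN^2$ matrix $G'$ of the same kind and the same constant $\gamma$, which is chosen in the
proof of Claim~\ref{clComplete}.
Let $M_{ijk}$ be the total mass of the cells of the errors of $(i,j,k)$.
By~\eqref{eqError} and~\eqref{eqCode} there is a constant $L$, valid for both factors, with
\begin{equation}
    \label{eqLipschitz}
    \| w_i - E_{jk} v_i \|_\infty \le L M_{ijk}.
\end{equation}

Third, we introduce a scalar $\theta_i$ for each class and replace~\eqref{eqCut} by
\begin{equation}
    \label{eqNew}
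    v_i + \varepsilon w_i + \theta_i \one \ge 0,
    \qquad
    \theta_i + 2 \varepsilon L M_{ijk} \le d_{ijk} \quad \text{for } (j,k) \in \Pi.
\end{equation}
All other constraints of $P$ and $Q$ are kept.
Let $Z$ be the resulting polyhedron.

\claim{clSound}{$Z$ is a polytope with at most $2tt'N^2(N+5)$ facets, and its projection to the original variables is
contained in $P \times Q$.}

From~\eqref{eqLipschitz} and~\eqref{eqNew} we obtain
\[
    v_i + \varepsilon E_{jk} v_i + d_{ijk} \one
    \ \ge \ v_i + \varepsilon w_i + (\theta_i + \varepsilon L M_{ijk}) \one
    \ \ge \ \varepsilon L M_{ijk} \one \ \ge \ 0.
\]
This proves~\eqref{eqCut} and also shows that $M_{ijk}$ is bounded on $Z$.
Every cell is counted in some $M_{ijk}$, so all cell variables are bounded.
By~\eqref{eqCode}, \eqref{eqSignals} and~\eqref{eqNew}, so are the remaining variables.

The cells account for $2tt'N^2(N+1)$ inequalities.
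The other inequalities for $P$ number $t(2g + 2|\Pi| + 3) \le 4tg \le 4tt'N^2$, and the last bound also holds for
$Q$.

\claim{clComplete}{There is a constant $\varepsilon_0$ such that for $\varepsilon \le \varepsilon_0$ every point of
$P \times Q$ is the projection of a point of $Z$.}

Fix a point of $P \times Q$.
By~(a), there is a set $O \subseteq [t]$ with $|O| = z$ and $\lambda_i \ge 2$ for all $i \notin O$.
For $i \notin O$ we set $w_i = 0$.
For $i \in O$ we choose a pair $(j_i,k_i)$ that maximizes $\mu_{ijk}$, set
\[
    w_i = E_{j_i k_i} v_i, \qquad s_{i k_i} = v_i, \qquad s_{i\ell} = 0 \quad \text{for } \ell \ne k_i,
\]
and define the $u_{ij}$ by~\eqref{eqSignals}.
Then all errors of $(i,j_i,k_i)$ are zero.
We do the same for $Q$, with a set $O'$ of size $z'$.
The cells are now filled according to their two classes:
\begin{center}
    \renewcommand{\arraystretch}{1.4}
    \begin{tabular}{r|c|c|}
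        \multicolumn{1}{r}{} & \multicolumn{1}{c}{$i' \in O'$} & \multicolumn{1}{c}{$i' \notin O'$} \\
        \cline{2-3}
        $i \in O$ & zero & determined by $v_i$ \\
        \cline{2-3}
        $i \notin O$ & determined by $v'_{i'}$ & unknowns $X,Y$ \\
        \cline{2-3}
    \end{tabular}
\end{center}
By~\eqref{eqDims}, those cells of a signal of $P$ for which $i' \notin O'$ have exactly $g$ coordinates in total.
The corresponding square submatrix of $G$ is invertible.
Hence, once the upper left block is set to zero, \eqref{eqCode} uniquely determines the upper right block from the
signals chosen above, and a zero signal receives zero cells.
The lower left block is determined in the same way.

In the lower right block, collect the cells of the $s$-signals of $P$ in a vector $X$ and those of the $u$-signals of
$P$ in a vector $Y$.
For $Q$ the roles are reversed: $X$ belongs to $u$-signals and $Y$ to $s$-signals.
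The signals of the classes outside $O$ and $O'$ are defined by~\eqref{eqCode}, and it remains to
satisfy~\eqref{eqSignals} for these classes.
After inverting the same square submatrices, these equations for $P$ and for $Q$ read
\[
    Y = \gamma \Phi X + b
    \qquad \text{and} \qquad
    X = \gamma \Psi Y + b',
\]
respectively.
Here $b$ and $b'$ collect the terms that are already known.
The matrices $\Phi$ and $\Psi$ do not depend on $\gamma$.
Their operator norms are bounded by a constant, because there are finitely many choices of $O,O'$ and all
$E_{jk},E'_{jk}$ have entries in $[-1,1]$.
We choose the constant $\gamma$ such that always $\gamma^2 \|\Phi\| \|\Psi\| \le 1/2$.
Then $I - \gamma^2 \Phi \Psi$ has an inverse of norm at most $2$, and the system has a unique solution.

Represent each cell with $f_0$ equal to its maximum norm, so that its mass is at most $2N+1$ times this norm.
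By~\eqref{eqNorm} and $m_i \le 1$, all cells are bounded by a constant, and the cells of a class $i \in O$ are bounded
by a constant times $m_i$.
Thus there is a constant $K$, valid for both factors, such that
\[
    M_{ijk} \le K \quad \text{for } i \notin O,
    \qquad
    M_{ijk} \le K m_i \quad \text{and} \quad M_{i j_i k_i} = 0 \quad \text{for } i \in O.
\]
We put $\varepsilon_0 := 1/(8 \max\{g,g',KL\})$ and verify~\eqref{eqNew}.

For $i \notin O$ take $\theta_i = 0$.
The first inequality is $v_i \ge 0$, and the second holds since
$d_{ijk} \ge \lambda_i - m_i \ge 1 \ge 2 \varepsilon LK$.

For $i \in O$ take $\theta_i = \min\{ d_{i j_i k_i}, m_i/4 \}$.
If $\theta_i = d_{i j_i k_i}$, then the first inequality is an instance of~\eqref{eqCut}.
Otherwise it follows from $\|\varepsilon w_i\|_\infty \le 2 \varepsilon g m_i \le m_i/4$.
The second inequality holds for $(j_i,k_i)$ since $M_{i j_i k_i} = 0$.
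Every other pair has $\mu_{ijk} \le m_i/2$, and therefore
\[
    d_{ijk} \ge m_i/2 \ge \theta_i + 2 \varepsilon L K m_i \ge \theta_i + 2 \varepsilon L M_{ijk}.
\]
The same applies to $Q$, which proves the claim.

\medskip
It remains to choose the parameters.
Fix an even $z$ and $t > z$ with $\alpha < z/t < \alpha + \delta/2$; in particular, $z > t/2$.
Fix a rational $\beta' < 1$ with $\beta < \beta' < \beta + \delta/2$.
Given $N \ge 3$, the numbers $g' = N^2(t-z)$ and $a' = (2N-4)g'$ do not depend on $t'$.
We can therefore choose $t'$ such that $z' := \beta' t'$ is an even integer with
\[
    16 t' a' \le z'(z'-4) \qquad \text{and} \qquad 4a'/z' \le 1/N.
\]
Define $g$ by~\eqref{eqDims}, pick a positive rational $\varepsilon \le \varepsilon_0$, and then pick the matrices of
both factors by Claim~\ref{clCore}.
By Claim~\ref{clHit}, $P$ is a spindle, $h(P) \ge \alpha$ and $h(Q) \ge \beta$.
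Claims~\ref{clFactor}, \ref{clSound} and~\ref{clComplete} give
\begin{align*}
    \xc(P) & \ge 2tt'N^2 (N-2) (1 - \beta'), \\
    \xc(Q) & \ge 2tt'N^2 (N-2) (1 - z/t)(1 - 1/N), \\
    \xc(P \times Q) & \le 2tt'N^2 (N+5).
\end{align*}
For sufficiently large $N$, these imply the inequalities of the theorem. \qed

\begin{thebibliography}{99}

\bibitem{EFF}
P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi.
Families of finite sets in which no set is covered by the union of $r$ others.
\emph{Israel J. Math.} 51, 1985.

\bibitem{FRT}
S.~Fiorini, T.~Rothvo{\ss}, and H.~R. Tiwary.
Extended formulations for polygons.
\emph{Discrete Comput. Geom.} 48, 2012.

\bibitem{GPS}
F.~Grande, A.~Padrol, and R.~Sanyal.
Extension complexity and realization spaces of hypersimplices.
\emph{Discrete Comput. Geom.} 59, 2018.

\bibitem{KSZ}
M.~Kwan, L.~Sauermann, and Y.~Zhao.
Extension complexity of low-dimensional polytopes.
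arXiv:2006.08836, 2020.

\bibitem{L}
M.~Liu.
Unbounded savings in the extension complexity of Cartesian products.
arXiv:2611.33631, 2026.

\bibitem{P}
A.~Padrol.
Extension complexity of polytopes with few vertices or facets.
arXiv:1602.06894, 2016.

\bibitem{Sa}
F.~Santos.
A counterexample to the Hirsch conjecture.
\emph{Ann. of Math.} 176, 2012.

\bibitem{S14}
Y.~Shitov.
Sublinear extensions of polygons.
arXiv:1412.0728, 2014.

\bibitem{S26}
Y.~Shitov.
Manuscript dated 2 November 2026, cited as reported in~\cite[Sec.~1]{L}.

\bibitem{TWZ}
H.~R. Tiwary, S.~Weltge, and R.~Zenklusen.
Extension complexities of Cartesian products involving a pyramid.
arXiv:1702.01959, 2017.

\bibitem{U}
D.~Uhlig.
On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements.
\emph{Math. Notes} 15, 1974.

\bibitem{Y}
M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
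\emph{J. Comput. System Sci.} 43, 1991.

\bibitem{Z}
G.~M. Ziegler.
\emph{Lectures on Polytopes}.
Springer, 1995.

\end{thebibliography}

\end{document}
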